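# Feedback Width and the Complexity of Steady State Inference in Boolean Regulatory Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discrete model of a regulatory network is tested by finding its steady state closest to a set of measurements. Gat-Viks, Tanay and Shamir did this by enumerating the states of a feedback set. Here we ask which wiring diagrams admit any efficient method.

The answer is given by the *feedback width*, a form of treewidth in which a bag is charged only for the variables needed to determine it. We prove that every digraph on $n$ vertices with feedback width at least $(z\log n)^C$, for an absolute constant $C$, carries Boolean models encoding all 3SAT instances of size $z$. Assume that 3SAT requires circuits of size $2^{z^{\Omega(1)}}$ for all large $z$. It follows that for every class of model graphs of bounded indegree, and every fixed number $k\ge2$ of states, inference is possible in quasi-polynomial time if and only if the width is polylogarithmic. On graphs without sinks, the same criterion governs the existence of a steady state when $k\ge5$, and it fails for that problem when $k=2$.

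The main step is a structure theorem for digraphs of large feedback width. Its proof uses the polynomial directed grid theorem of a recent preprint.

## 1 Introduction

Feedback loops make it hard to compute what a regulatory model predicts. An acyclic model has one steady state per environment, while a cyclic model may have none or exponentially many. Gat-Viks, Tanay and Shamir [9] score a model by the distance from its best steady state to the data, and base their learning algorithms on this score. With $k$ states and a feedback set $F$, their computation examines $k^{|F|}$ assignments. They note that larger systems may need a different method, and they prove hardness of learning on specially built networks. A modeler, however, takes the wiring from the literature, and needs to know whether that particular wiring permits efficient inference.

A good sufficient condition is known. Functional treewidth [21], closure tree-width [1] and causal treewidth [7] all improve on treewidth by exploiting variables that are functions of other variables. Our parameter is this idea specialized to regulatory models. We claim no novelty for it or for the resulting algorithm.

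The difficulty is necessity. For unrestricted constraints of bounded arity, small treewidth is necessary by theorems of Grohe [11] and Marx [16], which use growing domains. There are fixed-alphabet results for graphical models [4] and for freezing dynamics on undirected graphs [10]. These arguments place a freely chosen value wherever they need one. In a regulatory model, a free value can originate only on a directed cycle, and it travels only along arcs. Paths from different cycles may be forced to cross, and a Boolean variable cannot carry two signals. We know of no earlier lower bound that applies to every directed wiring under these restrictions.

Our contribution has three parts:

- We prove a structure theorem. A digraph of large feedback width either has disjoint self-sustaining regions whose contact graph has large treewidth, or can compute all pairwise sums of many free bits. The theorem assumes nothing about degrees, planarity or cycle lengths.
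- We deduce that every such digraph carries hard *Boolean* inference problems. Under a circuit lower bound for 3SAT, this characterizes the bounded-indegree classes with quasi-polynomial inference, for each fixed $k\ge2$. This includes the three-state setting used in [9].
- We obtain the same characterization for the existence of a steady state on graphs without sinks when $k\ge5$. We show that it does not extend to $k=2$.

Section 2 gives the model and the main statements, and Section 3 gives the algorithm. Section 4 states the structure theorem, which is proved in Sections 5–7. The reductions from 3SAT are in two appendices.

## 2 The model

Let $G=(U,A)$ be a digraph on $n\ge2$ *variables*, with loops allowed. Paths and cycles are directed. Components and tree decompositions refer to the underlying undirected graph, unless we say "strong". Logarithms are binary.

The *regulators* $N(v)$ of $v$ are its in-neighbors, and a variable without regulators is a *stimulator*. A *model* $M$ on $G$ has the state set $S=\{0,\dots,k-1\}$ and a function $f_v:S^{N(v)}\to S$ for every other variable. As in the definition of [9], a function need not depend on all its arguments.

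A *condition* $e$ fixes the states of the stimulators and gives observed states $e_s(v)$ for some *measured* variables. A *mode* is an assignment $x\in S^U$ that has the prescribed stimulator states and satisfies $x_v=f_v(x_{N(v)})$ elsewhere. Perturbations such as knockouts replace functions by constants and need no separate treatment.

**Problem 1 (The inference problem).** *Given $M$ and $e$, compute the discrepancy*
$$D(M,e)=\min_{x\text{ a mode}}\ \sum_{v\text{ measured}}(x_v-e_s(v))^2,$$
*taken to be infinite if there is no mode.*

The *closure* $\mathrm{cl}(Y)$ is the smallest superset of $Y\subseteq U$ that contains $v$ whenever it contains $N(v)$. The states of a mode on $Y$ determine its states on $\mathrm{cl}(Y)$. The *rank* of a set $B$ is the least $|Y|$ with $B\subseteq\mathrm{cl}(Y)$. The *feedback width* $\mathrm{fw}(G)$ is the minimum, over tree decompositions of $G$, of the largest rank of a bag.

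The width is at most the size of a feedback set, and at most the treewidth plus one. It can be far below both. Take a chain of autoregulated hubs, and between consecutive hubs put an arbitrary acyclic module that reads and regulates both. This network has width at most two.

**Theorem 1.** *There are a constant $C$ and a polynomial-time algorithm with the following property. For every $z\ge2$ and every digraph $G$ with $\mathrm{fw}(G)\ge(z\log n)^C$, there is an advice string of length $n^{O(1)}$ with which the algorithm converts any 3CNF formula $\varphi$ of size at most $z$ into a Boolean model $M$ on $G$, a condition $e$ and an integer $K$, such that*
$$\varphi\text{ is satisfiable}\iff D(M,e)\le K.$$
*Each function depends on at most four regulators and is given by its table on them.*

Let (H) be the following hypothesis: for some $\gamma>0$ and all large $z$, circuits deciding 3SAT on formulas of size at most $z$ have size at least $2^{z^\gamma}$.

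**Theorem 2.** *Assume (H). Fix $k\ge2$ and any class $\mathcal G$ of digraphs of bounded indegree. The inference problem for $k$-state models on $\mathcal G$ is solvable in time $2^{(\log n)^{O(1)}}$ if and only if $\mathrm{fw}(G)=O(\log^c n)$ on $\mathcal G$ for some constant $c$.*

## 3 Computing modes from a decomposition

Call $G$ *$t$-splittable* if for every $W\subseteq U$ with $|W|\le t$ there is a set $Z$ with $|Z|\le t/4$ such that each component of $G-\mathrm{cl}(Z)$ contains at most $t/2$ elements of $W$. The next lemma adapts the separator recursion of [18].

**Lemma 3.** *Let $t\ge4$. If $\mathrm{fw}(G)\le t/4$, then $G$ is $t$-splittable. If $G$ is $t$-splittable, then a decomposition with bags of rank at most $2t$, together with sets determining the bags, can be found in time $n^{O(t)}$.*

**Proof:** Every tree decomposition has a bag whose removal leaves at most half of $W$ in each component. A set determining that bag proves the first assertion.

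For the second, let $\partial K$ be the set of neighbors of $K$ outside $K$. Run the following procedure from $(K,Y)=(U,\emptyset)$. It maintains $|Y|\le t$ and $\partial K\subseteq\mathrm{cl}(Y)$.

**Decomposition Algorithm**

- Find a set $Z$ splitting $Y$ by exhaustive search. Choose $v\in K$ and put $Y^*=Y\cup Z\cup\{v\}$.
- Create the bag $B=\partial K\cup(K\cap\mathrm{cl}(Y^*))$.
- For each component $K'$ of $G[K\setminus B]$, let $J$ be the component of $G-\mathrm{cl}(Z)$ containing it. Create a child by recursing on $(K',\,Z\cup(Y^*\cap J))$.

The new set has size at most $t/4+t/2+1\le t$. All regulators of a vertex of $J$ lie in $J\cup\mathrm{cl}(Z)$. Induction along the closure therefore gives
$$J\cap\mathrm{cl}(Y^*)\subseteq\mathrm{cl}\big(Z\cup(Y^*\cap J)\big).$$
Since $\partial K'\subseteq B\cap(J\cup\mathrm{cl}(Z))$, the invariant is preserved. Each call decomposes $G[K\cup\partial K]$ with $\partial K$ in its root bag, and $Y^*$ determines that bag. Each call uses up its vertex $v$, so there are at most $n$ calls. ■

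**Proposition 4.** *With indegree at most $d$ and width $w$, Problem 1 is solvable in time $(kn)^{O((d+1)(w+1))}$.*

**Proof:** Apply Lemma 3 with $t=4,8,\dots$ until the algorithm succeeds. Replace each bag $B$ by $B\cup N(B)$. This is again a tree decomposition, and now each variable shares a bag with all its regulators. If $Y$ determines $B$, then $Y\cup N(Y)$ determines the new bag.

For each bag, enumerate the states of its determining set and propagate them. Keep the resulting bag assignments that satisfy the equations and stimulator values inside the bag. Modes are exactly the consistent choices of one assignment per bag. Dynamic programming on the tree minimizes the additive cost. ■

## 4 Basins and mixers

A *basin system* $F$ is a subgraph of $G$ in which every vertex has exactly one incoming arc, coming from its *parent*. Its components are *basins*. Each basin is a cycle with trees growing out of it, so it holds one free value if every vertex copies its parent. In the *contact graph* of $F$, two basins are adjacent if an arc of $G$ joins them.

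A *lasso* is a path together with an arc from one of its vertices to its first vertex. Disjoint lassos form a basin system.

Fix $r\in\{2,3\}$; the case $r=3$ is needed only in Appendix 2. An *$s$-mixer* is a model on $G$ over $\mathbb Z_r$, with stimulators at $0$, and distinct variables $v_{ab}$, $1\le a<b\le s$, with the following property. As $x$ ranges over the modes, the sets $\{ab:x_{v_{ab}}=0\}$ are exactly the sets $\{ab:y_a=y_b\}$ with $y\in\mathbb Z_r^s$.

Call $G$ *$s$-tame* if it has no $s$-mixer and all its contact graphs have treewidth less than $s$.

**Theorem 5.** *For $s\ge2$, every $s$-tame digraph has feedback width at most $(s\log n)^{O(1)}$, with an absolute constant in the exponent.*

We call a quantity *small* if it is at most $(s\log n)^{O(1)}$. We write $a\gg b$ for $a\ge(bs\log n)^C$ with a sufficiently large absolute constant $C$. When we *choose* $a\gg b$, we take $a$ to be such a fixed power, rounded up.

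**Lemma 6.** *Let $G$ be $s$-tame, and let $F$ be a basin system. Consider disjoint paths, each meeting at most $m$ basins, where $m\ge2$. Call two basins related if one of the paths meets both. Then the basins can be ordered so that each is related to at most $6sm$ later ones.*

**Proof:** Take any $a$ basins, with $b$ related pairs among them, and fix a witnessing path for each pair. Retain each of these basins independently with probability $1/m$, and discard all others. With probability at least $1/(3m^2)$, a given pair is retained while no other basin on its witness is.

Such pairs have distinct witnesses. Each witness contains a subpath from one basin of its pair to the other, with interior outside the retained basins. Add that interior to the basin where the subpath starts. All these pairs are now edges of a contact graph, which has at most $s$ edges per vertex. Taking expectations gives $b/(3m^2)\le sa/m$. Thus every subfamily has a member related to at most $6sm$ others in it. ■

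A basin together with its later related basins is its *cluster*, and has size at most $7sm$. All basins met by one of the paths lie in the cluster of the earliest of them.

## 5 Computing on crossing paths

In this section we show that many crossings between directed paths produce a mixer. We begin with crossings that occur in a consistent order. Reading such a configuration as a sequence of digraphs follows [12]. Passing a value through an occupied register by adding and then subtracting it is an old device [2, 17].

### 5.1 Ordered crossings

**Lemma 7.** *Consider $N$ disjoint paths, called lanes, and disjoint subgraphs $X_1,\dots,X_T$, called stages. Suppose each stage meets at least $\eta N$ lanes. Suppose also that along every lane the vertices of $X_t$ precede those of $X_{t'}$ whenever $t<t'$. Assume one of the following:*

*(a) the lanes are lassos whose cycles avoid the stages, and the stages are paths;*

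*(b) the stages are strongly connected.*

*If $N\gg1/\eta$ and $T\gg N$, then $G$ has an $s$-mixer.*

**Proof:** *Registers.* Regard each lane $a$ as a register $x_a$. By default it starts at $0$ and each of its vertices copies its predecessor. Unused variables are constant $0$.

A *connector* of $X_t$ is a path or cycle in $X_t$ that starts and ends on lanes, has no interior vertex on a lane, and is not a lane arc. Let $D_t$ be the digraph on the lanes with an arc $a\to b$, for $a\ne b$, when such a connector leads from $a$ to $b$. By copying along the connector and combining at its last vertex, stage $t$ can execute one instruction $x_b\leftarrow g(x_a,x_b)$. The order hypothesis ensures that instructions take effect in stage order.

Of any two lanes met by $X_t$, one reaches the other in $D_t$. In case (b), each reaches the other. Fix a simple path in $D_t$ for every reachable ordered pair.

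In case (b) we also fix a cycle $Z_t$. Start with a cycle of $X_t$ through a lane vertex, written as alternating connectors and lane segments, which may be single vertices. Suppose two segments lie on the same lane. Go along that lane from the earlier of their first vertices to the last vertex of the other segment, and drop the intervening connectors. Repeating this gives a cycle $Z_t$ with at most one segment on each lane. Fix a lane $a_t$ on $Z_t$.

*Data lanes.* Declare each lane a *data lane* independently with probability $p=8s/(\eta N)$, and call the others *spare*. A simple path of $D_t$ is *clean* if it is a single arc or has no two consecutive data lanes. Call stage $t$ *good* if:

- it meets at least $s$ data lanes;
- all its fixed paths between data lanes are clean;
- in case (b), $a_t$ is spare, $Z_t$ has no two consecutive data lanes, and the fixed paths from $a_t$ to data lanes are clean.

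The first requirement fails with probability at most $1/4$, by Chebyshev's inequality. The second fails with probability at most $N^2p^2(2p+Np^2)$, and the third with probability at most $(1+Np)(p+Np^2)$. Both bounds are $O((s/\eta)^4/N)$. We can therefore fix the data lanes so that half the stages are good. Discard the other stages.

*Transport.* Let $b$ be a data lane, and suppose that $4N^4$ stages each have a clean path from $a$ to $b$. We claim that these stages can bring the value $x_a$ to a lane $u$, with all data lanes restored, and then execute two instructions from $u$ to $b$.

Maintain a set $R$, consisting of $a$ and some spare lanes, such that the stages examined so far can bring the value to any one chosen member of $R$. Initially $R=\{a\}$. Examine the stages in groups of $4N^3$. In each stage, let $u$ be the last lane of $R$ on the clean path. The path continues from $u$ in one of three ways: to $b$; to a spare lane $u'$; or through a data lane $j$ to a spare lane $u'$. The same continuation, with the same lanes, occurs four times in the group.

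In the first case we are done. In the second we copy $x_u$ to $u'$. In the third we execute
$$x_j\leftarrow x_j+x_u,\qquad x_{u'}\leftarrow x_j,\qquad x_j\leftarrow x_j-x_u,\qquad x_{u'}\leftarrow x_{u'}-x_j .$$
This copies $x_u$ to $u'$ and restores $j$. In these two cases $R$ grows, so $N$ groups suffice.

Transport lets us overwrite $x_b$ by $x_a$. It also lets us *compare* $a$ and $b$, by subtracting $x_a$ from $x_b$ and adding it back. The vertex that performs the subtraction has state $0$ exactly when $x_a=x_b$.

*Creating a free value.* In case (a), each data lane gets a free value by copying around its cycle, and we call it *initialized*. In case (b) we create a free value at a good stage $t$ in three steps.

1. At earlier stages, copy each data lane $j$ of $Z_t$ to the spare lane that follows it on $Z_t$.
2. At stage $t$, use all connectors of $Z_t$. A data lane adds the incoming value to its own. A spare lane following a data lane takes the incoming value minus its own. Every other spare lane copies the incoming value.
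3. At later stages, subtract from each data lane of $Z_t$ the spare lane that precedes it.

The equations of step 2 have exactly one solution for each $y\in\mathbb Z_r$, and no others. In that solution all spare lanes of $Z_t$ hold $y$, and each data lane $j$ of $Z_t$ holds $x_j+y$. Step 3 restores the data and leaves the free value $y$ in $a_t$. Steps 1 and 3 are possible if every arc of $D_t$ occurs in $N$ earlier and $N$ later available stages.

*The schedule.* A *feature* of a stage is an arc of its digraph, or an ordered pair joined there by a clean path. There are at most $2N^2$ possible features. Form $N^2+N+1$ consecutive windows, each consisting of $8N^6+1$ blocks of $4N^3+1$ stages.

In each window, some block contains none of the window's last $4N^4$ occurrences of any feature. In that block, some stage $t$ is not among the block's first $N$ or last $N$ occurrences of any feature. Choose a set $I$ of $s$ data lanes met by $X_t$, and proceed as follows.

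- If some $b\in I$ is not initialized, create a free value within the block, and transport it from $a_t$ to $b$ in the rest of the window.
- Otherwise, if some pair in $I$ has not been compared, compare it in the rest of the window.
- Otherwise, stop.

There are at most $N$ initializations and $N^2$ comparisons, so we stop. Solving the equations in stage order shows that modes correspond exactly to arbitrary values of the initialized lanes. The comparisons within the final set $I$ form an $s$-mixer. ■

### 5.2 An almost topological order

An *$h$-grid* consists of disjoint cycles $R_1,\dots,R_h$ (rows) and disjoint paths $K_1,\dots,K_h$ (columns). Each $R_i\cap K_j$ is a nonempty path. Every column meets the rows in order, and every row meets the columns in cyclic order.

**Fact A.** *There is a constant $C_0$ such that the following holds for $h\ge2$. Suppose a digraph has a vertex set $W$ such that, after any deletion of at most $h^{C_0}$ vertices, some strong component contains more than half of $W$. Then the digraph contains an $h$-grid.*

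The hypothesis gives a haven, and hence large directed treewidth [14]. The conclusion is the directed grid theorem [15], keeping only the outward radial paths of the cylindrical grid. The polynomial bound is from the preprint [3].

From here to the end of Section 7, $G$ is $s$-tame. In a linear order of $U$, a *gap* lies between consecutive positions. An arc is *backward over* a gap if its tail is after the gap and its head is before it. The *span* of a subgraph is the smallest interval of positions containing it, and its *length* is the number of gaps in that interval.

**Lemma 8.** *There are a small $\rho\ge1$ and an order of $U$ in which the arcs backward over any one gap have at most $\rho$ distinct heads. Moreover, an induced subgraph with no $\nu+1$ disjoint cycles has a feedback set of size at most $(\rho+1)\nu$.*

**Proof:** An $h$-grid with $h\gg1$ satisfies Lemma 7(b), with some columns as lanes and all rows as stages. Hence, by Fact A, there is a small $\kappa$ such that every induced subgraph $G[X]$ has at most $\kappa$ vertices whose removal leaves strong components of size at most $|X|/2$.

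Starting with $X=U$, put these vertices first. Follow them by the strong components in topological order, each ordered recursively. The head of a backward arc is a removed vertex of some recursive set containing both its ends. A gap lies inside at most $1+\log n$ recursive sets, so we may take $\rho=\kappa(1+\log n)$.

For the last assertion, the cycles have no $\nu+1$ disjoint spans, so $\nu$ positions meet all their spans. For each such position, delete its vertex and the heads of the arcs backward over the next gap. ■

Fix this order. A path crosses any gap at most $2\rho+1$ times. A strongly connected subgraph has a backward arc over every gap in its span. We also use a standard property of intervals: if no position lies in more than $a$ members of a family, then at least a $1/a$ fraction of the members are pairwise disjoint.

**Lemma 9.** *Let $N\gg1/\eta$ and $T\gg N$. There are no $N$ disjoint lanes and $T$ stages with pairwise disjoint spans, each stage meeting at least $\eta N$ lanes, such that either (a) the lanes are lassos and the stages are paths, or (b) the stages are strongly connected.*

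**Proof:** Call a lane *irregular* for a stage if it has an arc backward over one of the two gaps bounding the stage's span. For a lasso, the closing arc counts. Each stage has at most $2\rho$ irregular lanes.

Retain lanes independently with probability $1/(8\rho)$. With probability at least $1/2$, a stage has no retained irregular lane and meets at least $\eta N/(16\rho)$ retained lanes. Fix an outcome with $T/2$ such stages. Every retained lane meets these stages in the order of their spans.

In case (a), the cycle of a retained lasso that meets one of these spans lies entirely inside it. Discard the at most $N$ stages where this happens. Lemma 7 now gives an $s$-mixer, a contradiction. ■

### 5.3 Arbitrary crossings

The *density* between two families of subgraphs is the fraction of pairs, one from each family, that intersect.

**Lemma 10.** *Consider a family of disjoint paths and a family of strongly connected subgraphs, with each vertex in at most two of the latter. If both families have size $\gg1/\eta$, their density is less than $\eta$.*

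**Proof:** Otherwise choose $N\gg1/\eta$ and keep the $N$ paths that meet the most subgraphs. At least an $\eta/2$ fraction of the subgraphs meet $\eta N/2$ of these paths. Their spans have positive length. Each gap lies in at most $2\rho$ spans, so each position lies in at most $4\rho$. We obtain $T\gg N$ disjoint spans, contrary to Lemma 9(b). ■

A *rooted linkage* is a family of disjoint paths $P$, together with disjoint cycles $C_P$ such that $P$ starts on $C_P$. The paths may meet the cycles in any way. Disjoint lassos are a special case.

**Lemma 11.** *Two rooted linkages of size $\gg1/\eta$ have density less than $\eta$.*

**Proof:** Suppose not. Choose $m\gg1$ and $N\gg m/\eta$.

*Passing to lassos.* The *core* of $P$ is the union of $C_P$ with the part of $P$ up to its last vertex on $C_P$. Cores are strongly connected, and a vertex lies in at most two cores of one linkage. By Lemma 10, the density between the cores of either linkage and the paths of either linkage is less than $\eta/(8N^2)$.

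Sample $N$ paths from each linkage, independently and with replacement. With probability at least $1-\eta/2$, no sampled core meets another sampled path. Some such outcome has density at least $\eta/2$. Replace each sampled $P$ by the lasso formed by $C_P$ and the part of $P$ after its core. We obtain two families $\mathcal P,\mathcal Q$, each of $N$ disjoint lassos, with density at least $\eta/2$.

*Finding disjoint spans.* Cut the path of each lasso into *cells* that meet exactly $m$ lassos of the other family, and a remainder that meets fewer. Mark one common vertex for every intersecting pair of lassos. Discard the at most $2mN$ marks in remainders. Each remaining mark lies in a $\mathcal P$-cell and a $\mathcal Q$-cell, and each cell has at most $m$ marks. By symmetry, we may keep $\eta N^2/8$ marks for which the span of the $\mathcal P$-cell is no longer than that of the $\mathcal Q$-cell.

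Apply Lemma 6 to $\mathcal Q$ and the $\mathcal P$-cells. Classify the marks by three items:

- the earliest lasso of $\mathcal Q$ met by the mark's $\mathcal P$-cell;
- the lasso $Q\in\mathcal Q$ containing the mark;
- the power of two $\lambda$ such that the span of its $\mathcal Q$-cell has length in $[\lambda,2\lambda)$.

The second item belongs to the cluster of the first, so there are at most $7smN(1+\log n)$ classes. Take a largest class.

If the span of a mark's $\mathcal P$-cell contains position $i$, then its $\mathcal Q$-cell lies within distance $4\lambda$ of $i$. These $\mathcal Q$-cells are disjoint subpaths of $Q$, each crossing at least $\lambda$ gaps, so there are at most $8(2\rho+1)$ of them. Hence at most $8m(2\rho+1)$ marks of the class have a $\mathcal P$-cell whose span contains $i$.

Since $N\gg m/\eta$, we obtain $T\gg m$ cells of $\mathcal P$ with disjoint spans. Each meets $m$ lassos of one cluster, whose size is at most $7sm$. This contradicts Lemma 9(a) with density $1/(7s)$. ■

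## 6 Separating paths into basins

We now know that crossings are sparse. To remove them we use a theorem on confluent flows.

**Fact B** ([6]). *Suppose nonnegative vertex demands in a digraph can be routed fractionally to $a$ sinks, with total flow at most $c$ through each vertex, sinks included. Then there are disjoint in-trees rooted at the sinks that cover all the demand, each containing demand at most $c(1+\ln a)$.*

A graph is *$\Delta$-degenerate* if it has a vertex order in which each vertex has at most $\Delta$ later neighbors.

**Lemma 12.** *Let $H$ be a subgraph in which every vertex has an in-neighbor. Consider a family of lassos in $H$ whose intersection graph is $\Delta$-degenerate, with $\Delta\ge1$. Then $H$ has a spanning basin system in which each basin contains the last vertices of at most $6\Delta(1+\ln n)$ of the lassos.*

**Proof:** Fix a degeneracy order. Call the cycle of a lasso *crowded* if it meets at least $3\Delta$ other lassos. At least $2\Delta$ of these are earlier. Choose a maximal disjoint family of uncrowded cycles, and call them *roots*.

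Put one unit of demand at the last vertex of each lasso. All flow that enters a lasso travels against the arcs to its cycle. If the cycle is uncrowded, the flow continues around it to a root, which it meets by maximality. If the cycle is crowded, the flow is divided equally among $2\Delta$ earlier lassos meeting it, and travels around the cycle to them. Flow stops whenever it touches a root.

By downward induction in the order, each lasso receives at most $1+\Delta\cdot2/(2\Delta)=2$ units. A vertex lies in at most $\Delta+1$ lassos, and a root meets at most $3\Delta$. Contract the roots, reverse the arcs and apply Fact B with $c=6\Delta$. The resulting trees, with the roots expanded, are basins. Give each uncovered vertex an arbitrary parent in $H$. ■

**Lemma 13.** *Let $\ell\ge1$, and let $F$ be a basin system with at most $\ell$ leaves per basin. Let $\mathcal P$ be a rooted linkage whose paths all start in $F$, at most $\ell$ of them in each basin. Then there is a basin system on $V(F)\cup V(\mathcal P)$ in which each basin meets at most $(\ell s\log n)^{O(1)}$ basins of $F$ and paths of $\mathcal P$.*

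**Proof:** Choose $m\gg\ell$ and $T\gg m$. Cut each path greedily into maximal consecutive *cells* that meet at most $m$ basins. Every cell starts at a vertex of $F$. All cells but the last on each path meet exactly $m$ basins. Order the basins by Lemma 6.

The *feeder* of the first cell of a path is the basin where it starts. The feeder of any other cell is the earliest basin met by the preceding cell.

*Each basin feeds at most $\ell+T$ cells.* Otherwise there are $T$ cells that each meet $m$ basins of one cluster. Each basin is covered by at most $\ell$ lassos; keep the one that meets the most of these cells. The density between the cells and the kept lassos is at least $2\eta$, where $\eta=1/(14s\ell)$. So at least $\eta T$ cells each meet an $\eta$ fraction of the lassos.

If these cells lie on at least $m$ different paths, we contradict Lemma 11. Otherwise $\eta T/m$ of them lie on one path. A position lies in at most $2(2\rho+1)$ of their spans, and we contradict Lemma 9(a).

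*Deleting arcs.* An *entry* is the first vertex of a cell that lies in a given basin. A cell has at most $m$ entries, and its first vertex is one of them. Let $H$, on $V(F)\cup V(\mathcal P)$, consist of all arcs of $\mathcal P$ and those arcs of $F$ whose head is an entry or lies on no cell. Every vertex has an in-neighbor in $H$, and every non-entry has exactly one.

For a basin $Q$, let $Q^*$ consist of $Q$ and the suffix of each cell it meets, from the entry of $Q$ onward. Every vertex of $Q^*$ has an in-neighbor in $H$ that lies in $Q^*$.

*One lasso per entry.* Take an entry in a cell with feeder $Q$. Walk backward along its path to the last vertex of the preceding cell, or to the start of the path if there is no preceding cell. We are now in $Q^*$. Continue backward inside $Q^*$ until a vertex repeats. This gives a lasso of $H$ that ends at the entry and lies in the union of $Q^*$ and the cell.

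Suppose lassos with different feeders $Q,Q'$ intersect. Then $Q$ and $Q'$ are related, or one of them meets a cell fed by the other. The graph of such pairs has at most $6sm+m(\ell+T)$ edges per vertex in every subgraph. Each feeder has at most $m(\ell+T)$ lassos. Their intersection graph is therefore $(\ell s\log n)^{O(1)}$-degenerate. Lemma 12 gives a spanning basin system of $H$ with at most $E=(\ell s\log n)^{O(1)}$ entries per basin.

*Counting.* Let $B$ be a new basin. If $B$ meets a cell, following parents leads to an entry of that cell. So $B$ meets at most $E$ cells. If $B$ meets an old basin $Q$, following parents stays in $Q$ until it reaches a cell. If it never reaches one, the cycle of $Q$ is the cycle of $B$. Thus $B$ meets at most $mE+1$ old basins. ■

## 7 Proof of the structure theorem

Fix a maximum family $\mathcal C$ of disjoint cycles in $G$. Define a digraph $\widehat G$ with two vertices $v^+,v^-$ for each variable and a *source* $z_C$ for each $C\in\mathcal C$. Its arcs are
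$$u^+\to v^+,\ \ v^-\to u^-\quad((u,v)\in A),\qquad v^+\to v^-\quad(v\in U),\qquad v^-\to z_C\to v^+\quad(v\in C).$$
A similar doubling is used for trek separation in [19]. Exchanging the signs and reversing all arcs maps $\widehat G$ to itself.

**Lemma 14.** *If $\mathrm{fw}(G)\gg h$, then $\widehat G$ contains an $h$-grid.*

**Proof:** Let $\kappa=h^{C_0}$ and $t=4(\rho+2)\kappa$. By Lemma 3 there is a set $W$ such that, whenever $|Y|\le t/4$, a component of $G-\mathrm{cl}(Y)$ contains more than half of $W$.

Let $Z$ be a set of at most $\kappa$ vertices of $\widehat G$, and let $Y_0$ be the set of variables with a copy in $Z$. Call $C\in\mathcal C$ *live* if it avoids $Y_0$ and $z_C\notin Z$. At most $\kappa$ cycles are not live. Let $L$ be the set reachable from live cycles in $G-Y_0$, and put $R=U\setminus(L\cup Y_0)$.

Since $\mathcal C$ is maximum, $G[R]$ has at most $\kappa$ disjoint cycles. By Lemma 8 it has a feedback set $Y_1$ of size at most $(\rho+1)\kappa$. No arc leads from $L$ to $R$, so $R\subseteq\mathrm{cl}(Y_0\cup Y_1)$. Hence some component of $G[L]$ contains more than half of $W$.

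For $v\in L$, the graph $\widehat G-Z$ has a path from $v^-$ through a live source to $v^+$. So $v^+$ and $v^-$ lie in one strong component. An arc $(u,v)$ of $G[L]$ supplies both $u^+\to v^+$ and $v^-\to u^-$. Therefore one strong component of $\widehat G-Z$ contains more than half of $\{v^+:v\in W\}$, and Fact A applies. ■

**Proof of Theorem 5:** By Lemma 14, it suffices to exclude an $h$-grid in $\widehat G$ for some small $h$. Choose $b\gg1$. We fix $h$ at the end.

Choose a vertex $g_{ij}$ in each intersection $R_i\cap K_j$. A *rectangle* consists of the row and column segments between the $g_{ij}$ whose indices lie in a product of two intervals. Within it, every vertex is reachable from the first corner and reaches the last corner. Disjoint index sets give disjoint rectangles. Divide the indices into $b\times b$ *blocks*.

*Every block contains a source.* Suppose one does not. A path from a minus vertex to a plus vertex must use a source. So if the central vertex of the block is plus, its first quarter is entirely plus. If that vertex is minus, its last quarter is entirely minus. By the symmetry of $\widehat G$, assume we have an entirely plus rectangle of side $\lfloor b/2\rfloor$.

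Follow each of its rows backward. Either we reach a source, or the whole row is plus and is a cycle of $G$. Keep $2N$ rows of the same kind, where $N=\lfloor b/10\rfloor$. They give a rooted linkage of $G$ that crosses the rectangle.

The lower $N$ rows form one rooted linkage. For a second, follow each of the upper $N$ rows and turn down an interior column, using a later column for a higher row. These paths are disjoint, and each meets all the lower rows. This contradicts Lemma 11.

*A lattice of sources.* Choose a source $z_{IJ}$ in block $(I,J)$. Join it by paths in the grid to $z_{I+1,J+1}$ and $z_{I+1,J+2}$, when these exist. Each such *route* can be taken inside the rectangle of $2\times3$ blocks that begins with block $(I,J)$. Classify routes by their type, by $I$ modulo $2$ and by $J$ modulo $3$. This gives twelve classes of disjoint routes.

The graph $\Gamma$ on block indices whose edges are the routes contains the square grid with vertices $(i+j,i+2j)$. Its treewidth is therefore $\Omega(h/b)$.

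Between consecutive sources, a route consists of a plus run and a minus run. In $G$ these are two paths, starting on the two corresponding cycles and ending at the same variable. The plus runs of one class form a rooted linkage, and so do its minus runs. We obtain 24 rooted linkages.

Call these paths, and the cycles whose sources lie on routes, *objects*. The *terminals* of a path are its ends. The terminals of a cycle are the starts of the at most 24 paths rooted at it.

*Absorbing the linkages.* We process the linkages one at a time. We maintain a basin system and, for each processed object $O$, a set $\Phi(O)$ of basins such that:

- $\Phi(O)$ is connected in the contact graph and covers the terminals of $O$;
- each basin belongs to at most $\ell$ of the sets $\Phi(O)$.

Initially the cycles are both the processed objects and the basins, and $\ell=1$.

Before adding a linkage, shrink each $\Phi(O)$ to a minimal tree in the contact graph that covers its terminals. Such a tree has degree at most 24. Fix an arc of $G$ for each of its edges. Repeatedly delete leaves of basins that are neither terminals of processed objects nor ends of fixed arcs. Each basin now has at most $48\ell$ leaves. The paths of the next linkage start at terminals of distinct cycles, so at most $\ell$ of them start in each basin.

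Apply Lemma 13. For an old object, let the new $\Phi(O)$ consist of the new basins that meet a member of the old $\Phi(O)$. For a new path, take the basins that meet it. The invariant holds with $\ell$ replaced by $(\ell s\log n)^{O(1)}$. After 24 rounds $\ell$ is small, with a bound independent of $h$.

*The contradiction.* For each non-isolated vertex of $\Gamma$, take the union of $\Phi(O)$ over the objects on its incident routes. Consecutive objects share a terminal, so this union is connected. The unions for adjacent vertices intersect. An object lies on at most twelve routes, so each basin lies in at most $24\ell$ unions.

The contact graph has a tree decomposition with at most $s$ basins per bag. Replace each basin by the vertices whose unions contain it. This gives a tree decomposition of $\Gamma$, apart from isolated vertices, with bags of size at most $24\ell s$. Choosing $h\gg b\ell$ gives a contradiction. ■

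## 8 Discussion

Theorem 2 describes how far feedback set enumeration can be improved using the wiring alone. Enumerating locally along a tree decomposition can save an exponential factor. Under (H), every bounded-indegree class with any quasi-polynomial inference algorithm is already handled in quasi-polynomial time by Proposition 4. Making the discretization coarser, even Boolean, adds no such class.

Several limitations remain. The exponent $C$ is very large, and the factor $\log n$ prevents us from locating the boundary of polynomial time. The reductions use advice about the graph, which is why (H) concerns circuits. The polynomial bounds depend on [3]. Finally, the hard models may ignore arcs and may use non-monotone functions. Prior knowledge of the signs of regulation could lead to a different classification.

## References

[1] I. Adler. Tree-width and functional dependencies in databases. *Proc. PODS*, 2008.

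[2] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 21, 1992.

[3] V. Campos, A. Ibiapina, R. Lopes, R. Nogueira, and I. Sau. Toward a human-friendly proof of a polynomial bound for the Directed Grid Theorem. arXiv:2611.34710, 2026.

[4] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. *Proc. UAI*, 2008.

[5] C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *J. ACM*, 63, 2016.

[6] J. Chen, R. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *J. ACM*, 54, 2007.

[7] Y. Chen and A. Darwiche. On the definition and computation of causal treewidth. *Proc. UAI*, 2022.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] I. Gat-Viks, A. Tanay, and R. Shamir. Modeling and analysis of heterogeneous regulation in biological networks. *J. Comput. Biol.*, 11, 2004.

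[10] E. Goles, P. Montealegre, M. Ríos-Wilson, and G. Theyssier. On the impact of treewidth in the computational complexity of freezing dynamics. arXiv:2005.11758, 2020.

[11] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM*, 54, 2007.

[12] M. Hatzel, S. Kreutzer, M. G. Milani, and I. Muzi. Cycles of well-linked sets and an elementary bound for the directed grid theorem. *Proc. FOCS*, 2024.

[13] R. A. Hearn and E. D. Demaine. *Games, Puzzles, and Computation*. A K Peters, 2009.

[14] T. Johnson, N. Robertson, P. D. Seymour, and R. Thomas. Directed tree-width. *J. Combin. Theory Ser. B*, 82, 2001.

[15] K. Kawarabayashi and S. Kreutzer. The directed grid theorem. *Proc. STOC*, 2015.

[16] D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

[17] W. F. McColl. Planar crossovers. *IEEE Trans. Comput.*, 30, 1981.

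[18] N. Robertson and P. D. Seymour. Graph minors XIII: The disjoint paths problem. *J. Combin. Theory Ser. B*, 63, 1995.

[19] S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.*, 38, 2010.

[20] R. Tamassia and I. G. Tollis. A unified approach to visibility representations of planar graphs. *Discrete Comput. Geom.*, 1, 1986.

[21] Y. Zabiyaka and A. Darwiche. Functional treewidth: Bounding complexity in the presence of functional dependencies. *Proc. SAT*, 2006.

## 9 Appendix 1: The Boolean reductions

**Proof of Theorem 1:** Apply Theorem 5 with $r=2$ and with $s$ a sufficiently large fixed power of $z$. Then $G$ is not $s$-tame.

Suppose $G$ has an $s$-mixer, and use it as advice. We may take the mixer to be one constructed in Lemma 7, since these are the only mixers used in proving Theorem 5. Its functions then read at most two regulators each. Reduce $\varphi$ to maximum cut [8] on a graph with at most $s$ vertices. Observe $v_{ab}$ as $1$ for each edge $ab$. The discrepancy is the minimum number of uncut edges.

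Otherwise some contact graph has treewidth at least $s$. By [5] it has a square grid minor of side $s^{\Omega(1)}$. The advice is this minor together with the basins. Reduce $\varphi$ to vertex cover in a planar graph $J$ of maximum degree three [8]. A planar graph can be found in polynomial time as a minor of a grid of linear side [20], and a minor of maximum degree three yields a subdivision. We thus obtain a subdivision of $J$ in the contact graph.

Fix one arc of $G$, called a *link*, for each edge of the subdivision. The state of its tail decides which of its two basins *owns* it, under a convention chosen by the tail's basin. This encoding is in the style of constraint logic [13]. All measured variables below are observed as $1$. Other basin vertices copy their parents unless stated otherwise, and unused variables are $0$.

*Basins for vertices of $J$.* Call an incoming link *isolated* if its head is off the cycle and reaches, within the basin, no end of another link. Here a vertex reaches itself.

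The heads of the non-isolated incoming links are comparable under reachability. Indeed, two incomparable heads would reach disjoint sets of at least two links each, and there are at most three links. Let $v_0$ be one of these heads that is reachable from all of them, or a cycle vertex if there are none. Define the functions as follows.

- The head of a non-isolated incoming link is $1$ exactly when its parent is $1$ and the basin owns all links entering that head.
- The head of an isolated link is $1$ exactly when its parent is $0$ or the basin owns the link. This head is measured.
- The basin owns an outgoing link exactly when its tail is $1$.
- The variable $v_0$ is measured.

If the basin has cost zero, then $v_0$ and all its ancestors are $1$, and it follows that the basin owns every link. Conversely, if it owns its incoming links, it has an all-one *active* state of cost zero. It always has an *inactive* state, with the cycle at $0$, which costs exactly one and owns no outgoing link.

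*Basins that subdivide edges.* Such a basin has two links $a,b$.

Suppose one of them, say $a$, is incoming and its head reaches the end of $b$. Copy the bit "the basin owns $a$" along a path from that head to the end of $b$. If $b$ is outgoing, the basin owns it exactly when this bit is $0$. If $b$ is incoming, its head computes "the basin owns $a$ or $b$" and is measured.

Otherwise all incoming heads are off the cycle. Let the cycle hold a free bit, whose two values *claim* $a$ and $b$ respectively. An outgoing link is owned exactly when it is claimed. An incoming head computes "my link is unclaimed or owned" and is measured.

In both cases, cost zero implies ownership of at least one link. Ownership of exactly one link, either one, is possible at cost zero. So is ownership of both when both are incoming.

*Correctness.* Take a mode, and select each vertex of $J$ whose basin has positive cost. Suppose an edge has neither end selected. Its end basins own both end links, so its $j$ subdividing basins share $j-1$ links, and one of them has positive cost. Select an end of this edge too. We obtain a vertex cover of size at most the cost of the mode.

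Conversely, take a vertex cover. Make its basins inactive and the other vertex basins active. We assign the links along each subdivided edge.

- If one end is active, let it own its link. If both are inactive and one has an incoming end link, let that end own its link. In either case, each subdividing basin owns the link on its side away from that end.
- Otherwise both end links are outgoing, so some subdividing basin has two incoming links. Let it own both, and let every other subdividing basin own the link on its side away from this one.

This gives a mode whose cost is the size of the cover. Hence $D(M,e)$ is the vertex cover number of $J$. ■

**Proof of Theorem 2:** Proposition 4 gives sufficiency. For necessity, a Boolean model becomes a $k$-state model with the same modes if extra states are read as $0$ and never produced.

Suppose inference on $\mathcal G$ takes quasi-polynomial time. For $G\in\mathcal G$, put $z=\lfloor\mathrm{fw}(G)^{1/C}/\log n\rfloor$. If $z\ge2$, Theorem 1 gives a circuit of size $2^{(\log n)^{O(1)}}$ for formulas of size at most $z$. By (H), $z$ is at most polylogarithmic in $n$, and so is $\mathrm{fw}(G)$. ■

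## 10 Appendix 2: Existence of modes

Deleting a *sink*, a variable with no outgoing arc, does not affect whether a mode exists. We therefore consider graphs without sinks.

**Proposition 15.** *Assume (H), fix $k\ge5$, and let $\mathcal G$ be a class of digraphs of bounded indegree without sinks. Existence of a mode on $\mathcal G$ is decidable in quasi-polynomial time if and only if the feedback width is polylogarithmic.*

**Proof:** Sufficiency is Proposition 4. For necessity, apply Theorem 5 with $r=3$ and reduce 3SAT to planar 3-coloring [8]. Either outcome gives a three-state model, with tests on the regulators of some variables, such that the graph is colorable exactly when some mode passes all tests.

With a mixer, test that the value computed at $v_{ab}$ is nonzero for each edge $ab$. With basins, copy parents and realize the planar graph as a minor of the contact graph. At the heads of links, test equality within branch sets and inequality between adjacent ones.

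We enforce the tests with two new states, $\bot$ and $\star$. Choose an out-neighbor $\sigma(v)$ for every variable. On each cycle of $\sigma$ choose a vertex $c$, and let $c'$ be its predecessor there. Apply the following rules in order of priority.

1. The vertex $c$ takes $\star$ if $c'$ is $\bot$. Any other vertex of that cycle takes $\star$ if its predecessor is $\star$.
2. A variable $v$ takes $\bot$ if one of its tests fails, or if some $u$ with $\sigma(u)=v$ is $\bot$.
3. Otherwise it applies its old function.

Old functions and tests read all additional states as $0$.

If $c=\star$ in a mode, then its whole cycle is $\star$, contrary to $c'=\bot$. Hence no variable is $\star$ and no $c'$ is $\bot$. Any $\bot$ would propagate along $\sigma$ to some $c'$, so none occurs. The new modes are thus exactly the old modes that pass all tests. We conclude as for Theorem 2. ■

**Proposition 16.** *There is an infinite class of digraphs without sinks, of indegree at most two and width at least $\sqrt n$, on which existence of a Boolean mode is decidable in polynomial time.*

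**Proof:** Take variables $u_1,\dots,u_s$, each regulated only by itself. Add a cycle that has, for each pair $a<b$, two consecutive vertices regulated by $u_a$ and $u_b$ respectively. Then $n=s^2$.

Each $u_a$ forms a basin with its out-neighbors, and the contact graph is complete. So in any tree decomposition some bag meets all $s$ basins. A basin that avoids a set $Y$ also avoids $\mathrm{cl}(Y)$, and hence this bag has rank at least $s$.

In a Boolean model, first find the steady values of each $u_a$, and reject if one has none. Given these values, each cycle vertex applies a constant, the identity or negation to its predecessor. The cycle has a steady state exactly when some map is constant or the number of negations is even. Whether some map can be made constant is checked one vertex at a time. If none can, the parity of the negations is an affine function of the $u_a$, and it is immediate to decide whether it can vanish. ■
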